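# Limits of Stability for Tensor Decompositions with Banded Matrix Factors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sørensen and Comon recover the banded matrix factors of an $R$-term Canonical Polyadic Decomposition (CPD) from a column space, by linear systems that ignore the Kronecker structure. They left open what this relaxation costs. We bound the factor by which these systems amplify worst-case errors in the column space.

First, consider one factor with bands $[r,r+q]$, $q\ge2$, and arbitrary bounded entries. After a Gaussian perturbation of fixed size inside the band, the amplification is at least $q^{-1/2}e^{\Omega(R)}$ with high probability. Second, let one factor be banded on both sides and another on one side, in any column order, with edge entries of relative size at least $\eta$. When $R-1$ is a power of two, the largest possible amplification is $\eta^{-1-\log_2(R-1)}$, up to a polynomial in $R$. In the extremal example it is at most $6\sqrt R\,\eta^{-2}$ if the Kronecker structure is kept. Third, if the second factor is an unstructured, randomly perturbed matrix with $J\ge2$ rows, the worst-case exponent of $1/\eta$ has order $1+\log R/\log J$.

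*Keywords:* Tensors, polyadic decomposition, banded matrices, Khatri-Rao product, condition number, smoothed analysis.

## 1. Introduction

Banded matrix factors arise when tensor methods are used for the blind identification or equalization of systems with finite impulse response [5], [13], [14]. Their attraction is that the decomposition can be computed by linear algebra.

Sørensen and Comon [13] showed that a lower and upper banded factor, or such a Khatri-Rao product of factors, is determined by its column space. They derived two methods, CPBAND1 and CPBAND2, which exploit one and two factors respectively. The second discards the Kronecker structure of the columns, and they list the effect of this step as an open problem. Later work gave further uniqueness conditions [14] and Cramér–Rao bounds [8] for structured factors, and showed that pencil-based CPD algorithms are unstable [2]. We know of no bounds on how the sensitivity of the banded methods grows with $R$.

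This paper gives such bounds, for worst-case perturbations and without Toeplitz or Hankel constraints. Proposition 4.2 shows that exponential ill-conditioning is the typical behaviour of one factor with bands $[r,r+q]$, $q\ge 2$, whatever method is applied to its column space. Propositions 5.3 and 5.6 determine the worst case for a factor banded on both sides paired with a factor banded on one side. They show that ignoring the Kronecker structure can turn a polynomial condition number into $R^{\log_2R+O(1)}$. Propositions 6.1 and 6.2 give corresponding bounds when the second factor is unstructured and randomly perturbed.

Three lines of earlier work are close to our arguments. Viswanath and Trefethen [15] proved that centered Gaussian triangular matrices are exponentially ill-conditioned. Quantitative results on perturbed matrix products, such as [1], treat non-degenerate noise on matrices of fixed size. Here the means are arbitrary, only one column of each matrix in the product is random, and the rate is independent of the matrix size. We borrow the device of averaging a unitary representation from [12], [7].

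The problem with two banded factors turns out to be one of pivot growth in Gaussian elimination. Quasi-polynomial upper bounds on growth are due to Wilkinson [16] for complete pivoting and to Foster [6] for rook pivoting. Shah and Urschel [11] recently showed that both growth factors are indeed quasi-polynomial. Our lemma 5.2 compares determinants, as Wilkinson did, across distant elimination steps, as in [4]. What we add is the exact exponent of a pivot threshold measured in the Euclidean norm, and the link with banded CPDs.

Finally, lower bounds on the least singular value of a Khatri-Rao product appear in [3], [9], and we use leave-one-out distances as in [3]. The main bound of [3] perturbs all the factors. That of [9] involves least singular values of large sets of columns, which for banded matrices can be exponentially small in $R$. Our counting over a sequence of thresholds in section 6 resembles that of [10].

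Section 2 fixes the notation and section 3 introduces the condition numbers. Sections 4 and 5 treat one and two banded factors. Section 6 treats a banded factor paired with an unstructured one, and section 7 concludes.

## 2. Notation

We write $\otimes$ and $\odot$ for the Kronecker and Khatri-Rao products, $\|\cdot\|$ for the Euclidean or spectral norm, and $\|\cdot\|_F$ for the Frobenius norm. The columns of $\mathbf A$ are $\mathbf a_r$, those indexed by a set $S$ form $\mathbf A_S$, and $\operatorname{vol}(\mathbf A)=\det(\mathbf A^H\mathbf A)^{1/2}$. The $i$th coordinate vector is $\mathbf e_i$.

The orthogonal projector onto a subspace $\mathsf U$ is $\Pi_{\mathsf U}$, and the distance between two subspaces is $\|\Pi_{\mathsf U}-\Pi_{\mathsf V}\|$. For the lines through $\mathbf x$ and $\mathbf y$ this distance is $\sin\angle(\mathbf x,\mathbf y)$.

As in [13], $b_U(\mathbf a)$ and $b_L(\mathbf a)$ are the positions of the first and last nonzero entries of $\mathbf a$. We call $[b_U(\mathbf a),b_L(\mathbf a)]$ its *band*. Throughout, $R\ge2$ and $0<\eta\le1/2$.

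- A matrix $\mathbf A$ is *$\eta$-banded* if $b_U(\mathbf a_r)$ and $b_L(\mathbf a_r)$ are strictly increasing in $r$, and the entries in both positions have modulus at least $\eta\|\mathbf a_r\|$.
- A matrix $\mathbf B$ is *$\eta$-upper banded* if the positions $b_L(\mathbf b_r)$ are distinct, in any order, and the entries in these positions have modulus at least $\eta\|\mathbf b_r\|$.

A standard Gaussian $g$ has density $\pi^{-1}e^{-|z|^2}$ on $\mathbb C$. Since a disc has the largest Gaussian measure when it is centered, every $\mu\in\mathbb C$ satisfies
$$
\Pr(|\mu+g|\le t)\le t^2,\qquad \mathbb E|\mu+g|^{-1}\le\sqrt\pi. \tag{1}
$$
Let $\mathbf b=\bar{\mathbf b}+\delta\mathbf g$, where $\mathbf g$ has independent standard Gaussian entries. For a fixed linear map $\mathbf M$, applying (1) along a leading singular vector gives
$$
\Pr\big(\|\mathbf M\mathbf b\|<t\delta\|\mathbf M\|\big)\le t^2. \tag{2}
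$$

### 2.1. Canonical Polyadic Decomposition (CPD)

The tensor $\mathcal T=\sum_{r=1}^R\mathbf a_r\circ\mathbf b_r\circ\mathbf c_r$ has the matrix representations $\mathbf A(\mathbf B\odot\mathbf C)^T$ and $(\mathbf A\odot\mathbf B)\mathbf C^T$. If the right-hand factor has full column rank, we obtain $\operatorname{Col}(\mathbf K)$, where $\mathbf K=\mathbf A$ or $\mathbf K=\mathbf A\odot\mathbf B$. We regard the first case as the second with $\mathbf B=[1,\dots,1]$.

Let $\mathsf E_r$ be spanned by the vectors $\mathbf e_i\otimes\mathbf e_j$ with $i$ in the band of $\mathbf a_r$ and $j$ in the band of $\mathbf b_r$. Given an $R$-dimensional estimate $\mathsf U$ of $\operatorname{Col}(\mathbf K)$, both methods of [13] compute a least singular vector of $[\mathbf U,-\mathbf E]$, where $\mathbf U$ and $\mathbf E$ are orthonormal bases of $\mathsf U$ and $\mathsf E_r$. Its second block is proportional to a leading right singular vector of $\mathbf U^H\mathbf E$.

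Hence $\mathbf k_r$ is estimated by a unit vector of $\mathsf E_r$ nearest to $\mathsf U$. We call this the *relaxed estimate*. The *constrained estimate* is a nearest unit vector of the form $\mathbf a\otimes\mathbf b\in\mathsf E_r$.

## 3. Conditioning of CPDs with Banded Matrix Factors

Let $\kappa(\mathbf A,\mathbf B)$, or $\kappa(\mathbf A)$ for one factor, be the least $\kappa\ge 0$ such that
$$
\sin\angle(\mathbf v,\mathbf k_r)\le\kappa\operatorname{dist}(\mathbf v,\operatorname{Col}(\mathbf K))
\quad\text{for all } r \text{ and all unit } \mathbf v\in\mathsf E_r. \tag{3}
$$
By subtracting the component along $\mathbf k_r$, it suffices to test (3) on vectors $\mathbf v\perp\mathbf k_r$. Let $\kappa_\otimes(\mathbf A,\mathbf B)$ be the least constant in (3) when $\mathbf v$ is restricted to Kronecker products.

If $\mathbf A$ is $\eta$-banded and $\mathbf B$ has no zero column, then $b_U(\mathbf k_r)$ and $b_L(\mathbf k_r)$ are strictly increasing. This is the band condition of [13, Proposition 3.1]. A combination of the columns that is supported in the band of $\mathbf k_r$ can then involve no earlier and no later column. So $\kappa$ is finite and the relaxation does not affect uniqueness. The next proposition shows that $1/\kappa$ is the noise level at which the relaxation breaks down.

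**Proposition 3.1.** *Let $\mathbf K$ have full column rank and let $\kappa<\infty$.*

*(i) If $\mathsf U$ is within distance $\epsilon$ of $\operatorname{Col}(\mathbf K)$, the relaxed estimate satisfies $\sin\angle(\hat{\mathbf k}_r,\mathbf k_r)\le2\kappa\epsilon$. The constrained estimate satisfies the same bound with $\kappa_\otimes$.*

*(ii) If $\mathbf v\in\mathsf E_r$ is a unit vector and $\epsilon>\operatorname{dist}(\mathbf v,\operatorname{Col}(\mathbf K))$, some $R$-dimensional $\mathsf U$ at distance less than $\epsilon$ from $\operatorname{Col}(\mathbf K)$ has $\mathsf U\cap\mathsf E_r=\operatorname{span}(\mathbf v)$. In particular, if $\kappa\epsilon>1$, the relaxed estimate of some column can be orthogonal to that column.*

*(iii) Let $\mathbf K=\mathbf A\in\mathbb C^{(R+q)\times R}$ have bands $[r,r+q]$, and let $\kappa\epsilon>1$. Then there are matrices $\mathbf A'$ with the same bands, with $\operatorname{Col}(\mathbf A')$ within $\epsilon$ of $\operatorname{Col}(\mathbf A)$, and with $\sin\angle(\mathbf a_r',\mathbf a_r)$ arbitrarily close to $1$ for some $r$.*

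**Proof.** (i) The normalized $\mathbf k_r$ is a candidate and lies within $\epsilon$ of $\mathsf U$. So the estimate lies within $\epsilon$ of $\mathsf U$ and within $2\epsilon$ of $\operatorname{Col}(\mathbf K)$. Now use (3).

(ii) Choose a unit $\mathbf p\in\operatorname{Col}(\mathbf K)$ such that the projection of $\mathbf v$ onto $\operatorname{Col}(\mathbf K)$ is a multiple of $\mathbf p$. The subspace $\operatorname{span}(\mathbf v)\oplus(\operatorname{Col}(\mathbf K)\cap\mathbf p^\perp)$ is at distance $\operatorname{dist}(\mathbf v,\operatorname{Col}(\mathbf K))$ from $\operatorname{Col}(\mathbf K)$.

Since $\operatorname{Col}(\mathbf K)\cap\mathsf E_r$ is a line, $R+\dim\mathsf E_r-1$ is at most the ambient dimension. Therefore, among the $R$-dimensional subspaces containing $\mathbf v$, those that meet $\mathsf E_r$ only in $\operatorname{span}(\mathbf v)$ are dense.

(iii) Take $\mathsf U$ from (ii) with $\mathbf v\perp\mathbf a_r$. Approximate it by subspaces $\mathsf U'$ whose basis matrices have no vanishing $R\times R$ minor. Every nonzero vector of $\mathsf U'$ then has at least $q+1$ nonzero entries.

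By a dimension count, $\mathsf U'$ contains a unit vector $\mathbf a_s'\in\mathsf E_s$ for each $s$, and its band must be exactly $[s,s+q]$. These vectors form a basis of $\mathsf U'$. As $\mathsf U'\to\mathsf U$, every limit point of $\mathbf a_r'$ lies in $\mathsf U\cap\mathsf E_r=\operatorname{span}(\mathbf v)$. ∎

These subspaces arise from small perturbations of the tensor. If $\mathbf T$ is the matrix representation and $\epsilon<1$, then $\Pi_{\mathsf U}\mathbf T$ has column space $\mathsf U$ and $\|\Pi_{\mathsf U}\mathbf T-\mathbf T\|_F\le\epsilon\|\mathbf T\|_F$.

## 4. Limits of Exploiting one Banded Matrix Factor

In this section we show that a random perturbation inside the band makes the identification of a factor of constant bandwidth exponentially ill-conditioned. For narrow bands we need lemma 4.1.

Regard the elements of $\mathbb C^q$, $q\ge2$, as row vectors. For a nonsingular $\mathbf S$, define a unitary operator on $L^2(\mathbb C^q)$ by
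$$
(\rho(\mathbf S)f)(\mathbf z)=|\det\mathbf S|\,f(\mathbf z\mathbf S).
$$
Then $\rho(\mathbf S\mathbf S')=\rho(\mathbf S)\rho(\mathbf S')$. Let right multiplication by $\mathbf X(\xi)$ add $\xi z_1$ to $z_q$, and let right multiplication by $\mathbf Y(\zeta)$ add $\zeta z_q$ to $z_1$.

**Lemma 4.1.** *Let $\xi$ and $\zeta$ be multiples of independent standard Gaussians, with variances at least $\tau\in(0,1]$. Then $\|\mathbb E\rho(\mathbf X(\xi)\mathbf Y(\zeta))\|\le1-\tau/306$.*

**Proof.** Put $P=\mathbb E\rho(\mathbf X(\xi))$, $Q=\mathbb E\rho(\mathbf Y(\zeta))$ and $k=\lceil8/\tau\rceil\le9/\tau$. When all coordinates but $z_q$ are fixed, $P$ is convolution with a Gaussian density of variance at least $\tau|z_1|^2$. Thus $P$ is self-adjoint and $0\le P\le I$. The same holds for $Q$.

Let $\Omega=\{|z_q|\le|z_1|\}$. On each such line with $z_1\ne0$, the squared Hilbert–Schmidt norm of $1_\Omega P^k$ is at most $\pi|z_1|^2/(2\pi k\tau|z_1|^2)\le1/16$. Moreover, $(1-x^k)^2\le k(1-x^2)$ on $[0,1]$. Writing $f=P^kf+(I-P^k)f$ therefore gives
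$$
\|1_\Omega f\|\le\tfrac14\|f\|+\sqrt{k(\|f\|^2-\|Pf\|^2)}.
$$
The same inequality holds with $Q$ and the complement of $\Omega$.

Let $\|h\|=1$, $f=Qh$ and $\Delta=1-\|PQh\|^2$. Then $\|f\|^2-\|Pf\|^2\le\Delta$. Since $Q^2(I-Q^2)\le I-Q^2$, we also have
$$
\|f\|^2-\|Qf\|^2\le1-\|f\|^2\le\Delta.
$$
Adding the bounds on $\Omega$ and its complement gives $\|f\|\le4\sqrt{k\Delta}$. Hence $1-\Delta\le16k\Delta$, so $\Delta\ge\tau/153$ and $\|PQh\|\le1-\tau/306$. ∎

**Proposition 4.2.** *Let $q\ge2$ and $0<\delta\le1$. Let $\mathbf A\in\mathbb C^{(R+q)\times R}$ have entries $a_{ir}=\bar a_{ir}+\delta g_{ir}$ for $r\le i\le r+q$ and zero elsewhere, where $|\bar a_{ir}|\le1$ and the $g_{ir}$ are independent standard Gaussians. Then, with $c=10^{-6}$,*
$$
\kappa(\mathbf A)\ge\frac{\delta}{8\sqrt q}\,e^{c\delta^4R}
$$
*with probability at least $1-e^{-c\delta^4R}$.*

**Proof.** Define independent, almost surely nonsingular matrices $\mathbf S_r$ by
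$$
\mathbf z\mathbf S_r=\Big(z_2,\dots,z_q,\ -\frac1{a_{r+q,r}}\sum_{j=1}^qa_{r+j-1,r}z_j\Big).
$$
Put $\mathbf S=\mathbf S_1\cdots\mathbf S_R$ and $\Lambda=\max(\|\mathbf S\|,\|\mathbf S^{-1}\|)$.

Let $\mathbf F$ have $q$ orthonormal rows and satisfy $\mathbf F\mathbf A=\mathbf 0$. Then $\operatorname{dist}(\mathbf v,\operatorname{Col}(\mathbf A))=\|\mathbf F\mathbf v\|$, and
$$
\mathbf F(:,R+1:R+q)=\mathbf F(:,1:q)\,\mathbf S.
$$
The left side has norm at most $1$. So some unit $\mathbf v$ supported in $[1,q]$ has $\|\mathbf F\mathbf v\|\le1/\|\mathbf S\|$. It satisfies $\sin\angle(\mathbf v,\mathbf a_1)\ge|a_{q+1,1}|/\|\mathbf a_1\|$. The same argument applies to $\mathbf S^{-1}$ and $\mathbf a_R$. Hence
$$
\kappa(\mathbf A)\ge\frac\Lambda\chi,\qquad
\chi=\frac{\|\mathbf a_1\|}{|a_{q+1,1}|}+\frac{\|\mathbf a_R\|}{|a_{RR}|}.
$$
By (1), $\mathbb E\chi\le2(1+\sqrt{2\pi q}/\delta)\le8\sqrt q/\delta$. We will prove that
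$$
\mathbb E\Lambda^{-1}\le e^{-3c\delta^4R}. \tag{4}
$$
The proposition then follows from $\mathbb E\kappa^{-1/2}\le(\mathbb E\chi\cdot\mathbb E\Lambda^{-1})^{1/2}$ and Markov's inequality. Put $p=\lceil26/\delta^2\rceil$.

*Case 1: $q\ge p$.* Let
$$
V(\mathbf z)=\sum_{j=1}^pj|z_{q-p+j}|^2,\qquad W(\mathbf z)=\sum_{j=1}^p|z_{q-p+j}|^2.
$$
Fix $\mathbf z$ with $V(\mathbf z)>0$, and let $w$ be the last entry of $\mathbf z\mathbf S_r$. Then $V(\mathbf z\mathbf S_r)=V(\mathbf z)-W(\mathbf z)+p|w|^2$. Equivalently,
$$
\frac{V(\mathbf z\mathbf S_r)}{V(\mathbf z)}=1-s+sY,\qquad
s=\frac{W(\mathbf z)}{V(\mathbf z)}\in[1/p,1],\quad Y=\frac{p|w|^2}{W(\mathbf z)}.
$$
The numerator and denominator of $w$ are independent, so (1) gives $\mathbb E|w|^{-1}\le\sqrt{2\pi}/(\delta\|\mathbf z\|)$. Thus $\mathbb EY^{-1/2}\le\sqrt{2\pi/26}<1/2$. By convexity,
$$
\mathbb E(1-s+sY)^{-1/2}\le1-s/2\le1-1/(2p).
$$
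Iterate this from $\mathbf z=(0,\dots,0,1)$. Since $V(\mathbf z)=p$ and $V(\mathbf z\mathbf S)\le p\|\mathbf S\|^2$, we obtain $\mathbb E\|\mathbf S\|^{-1}\le e^{-R/(2p)}\le e^{-\delta^2R/54}$. This implies (4).

*Case 2: $q<p$.* For odd $r<R$, condition on all entries of columns $r$ and $r+1$ except those containing $g=g_{r+1,r}$ and $g'=g_{r+q,r+1}$. As $q\ge2$, neither is at the edge of a band. The definition of $\mathbf S_r$ gives
$$
\mathbf S_r=\mathbf S_r^0\,\mathbf X(-\delta g/a_{r+q,r}),\qquad
\mathbf S_{r+1}=\mathbf Y(\delta g'/a_{r+1,r+1})\,\mathbf S_{r+1}^0,
$$
where the superscript $0$ means that $g=g'=0$.

With probability at least $(1-e^{-1})^2>1/3$, both denominators have modulus at most $2$. In that event lemma 4.1 applies with $\tau=\delta^2/4$. Therefore $\|\mathbb E\rho(\mathbf S_r\mathbf S_{r+1})\|\le1-\delta^2/3672$. There are $\lfloor R/2\rfloor\ge R/3$ independent pairs, so
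$$
\|\mathbb E\rho(\mathbf S)\|\le e^{-\delta^2R/11016}.
$$
For the unit vector $f(\mathbf z)=\pi^{-q/2}e^{-\|\mathbf z\|^2/2}$, a Gaussian integral gives
$$
\langle\rho(\mathbf S)f,f\rangle=\prod_{i=1}^q\frac{2\sigma_i(\mathbf S)}{1+\sigma_i(\mathbf S)^2}\ge\Lambda^{-q}.
$$
Hence $\mathbb E\Lambda^{-1}\le(\mathbb E\Lambda^{-q})^{1/q}\le e^{-\delta^2R/(11016q)}$. Since $q\le26/\delta^2$, this proves (4). ∎

We have not optimized $c$. The restriction $q\ge2$ is necessary. If $q=1$ and all $\bar a_{ir}=1$, the logarithms of the moduli of the entries of $\mathbf F$ have independent centered increments, and $\log\kappa=O(\sqrt R)$ in probability.

By proposition 3.1(iii), the obstruction applies to every method that sees only the column space. It is intrinsic to the Tucker model, which is also covered by the uniqueness result of [13]. Indeed, projecting the first mode onto $\operatorname{Col}(\mathbf A')$ gives a nearby Tucker tensor with factor $\mathbf A'$ and a different core.

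## 5. Limits of Exploiting Jointly two Banded Matrix Factors

Subsection 5.1 bounds the relaxed problem and subsection 5.2 the constrained one. Subsection 5.3 constructs an example that attains the first bound and separates the two problems.

### 5.1. Ignoring the Kronecker Structure

We say that $\mathbf L$ is *$\eta$-independent* if its columns have norm at most $1$ and $\operatorname{vol}(\mathbf L_S)\ge\eta^{|S|}$ for all $S$. The volume condition holds if, in some order, every column is at distance at least $\eta$ from the span of its predecessors.

Let $\mathbf L^{(r)}$ be $\mathbf A$ with column $r$ and the rows in its band deleted. Let $\mathbf B^{(r)}$ be $\mathbf B$ with column $r$ deleted. Proposition 5.3 rests on the following two lemmas.

**Lemma 5.1.** *Let $\mathbf A$ be $\eta$-banded with unit columns. Then every $\mathbf L^{(r)}$ is $\eta$-independent. If the columns of $\mathbf B$ are nonzero with norm at most $\beta$, and $\|\mathbf x\|_\infty\le C\|(\mathbf L^{(r)}\odot\mathbf B^{(r)})\mathbf x\|$ for all $r$ and $\mathbf x$, then $\kappa(\mathbf A,\mathbf B)\le1+(R-1)\beta C$.*

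**Proof.** Order the columns as $r-1,\dots,1,r+1,\dots,R$. Column $j$ has an entry of modulus at least $\eta$ in a retained row where its predecessors vanish. This row is $b_U(\mathbf a_j)$ for $j<r$ and $b_L(\mathbf a_j)$ for $j>r$.

Let $\mathbf v\in\mathsf E_r$ be a unit vector orthogonal to $\mathbf k_r$. Write $\mathbf v=\sum_jx_j\mathbf k_j+\mathbf w$ with $\|\mathbf w\|=d=\operatorname{dist}(\mathbf v,\operatorname{Col}(\mathbf K))$. Both $\mathbf v$ and $\mathbf k_r$ vanish on the rows whose first index is outside the band of $\mathbf a_r$. Restricting to these rows gives $|x_j|\le Cd$ for $j\ne r$. Taking the inner product with $\mathbf v$ gives $1\le(R-1)\beta Cd+d$. ∎

**Lemma 5.2.** *Let $\mathbf L$ and $\mathbf M$ be $\eta$-independent with $n$ columns, and let $\mathbf X=\mathbf L\operatorname{diag}(\mathbf x)\mathbf M^T$. Then*
$$
\|\mathbf x\|_\infty\le20\,n^3\,\eta^{-2-\log_2n}\,\|\mathbf X\|.
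$$

**Proof.** We may assume that $\|\mathbf X\|=1$ and $|x_1|\ge\dots\ge|x_n|$. Let $s$ be the number of $j$ with $|x_j|>1$. Let $z_1\ge\dots\ge z_{2n}$ list the numbers $|x_j|$ together with $n$ ones.

For $k\le s$, consider
$$
\sum_{j\le k}x_j\mathbf l_j\mathbf m_j^T=\mathbf X-\sum_{j>k}x_j\mathbf l_j\mathbf m_j^T.
$$
The $k$th compound matrix of the left side has norm $z_1\cdots z_k\operatorname{vol}(\mathbf L_{[1,k]})\operatorname{vol}(\mathbf M_{[1,k]})$. By the singular value decomposition of $\mathbf X$, the right side is a sum of matrices of rank at most one, with norms at most $z_{k+1},\dots,z_{2n}$. The Cauchy–Binet formula and Hadamard's inequality give
$$
\eta^{2k}z_1\cdots z_k\le\operatorname{sym}_k(z_{k+1},\dots,z_{2n}),\qquad k\le s, \tag{5}
$$
where $\operatorname{sym}_k$ is the $k$th elementary symmetric polynomial.

Put $\alpha=\log_2(7/\eta)$ and $G_j=(z_1\cdots z_j)^{1/j}$. Choose $k\in[1,2n]$ to maximize $k^\alpha G_k$. We claim that $k>s$.

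Suppose that $k\le s$, and put $p=2/\alpha<1$. Since $z_j\le G_j\le(k/j)^\alpha G_k$, we have $\sum_{j>k}z_j^p\le kG_k^p$. The largest monomial on the right of (5) is
$$
z_{k+1}\cdots z_{2k}=G_{2k}^{2k}/G_k^k\le4^{-\alpha k}G_k^k.
$$
Split each monomial into its powers $1-p$ and $p$. The right side of (5) is then at most
$$
\big(4^{-\alpha k}G_k^k\big)^{1-p}\,\frac{(kG_k^p)^k}{k!}
\le\big(e\,4^{2-\alpha}G_k\big)^k=\Big(\frac{16e}{49}\,\eta^2G_k\Big)^k.
$$
This contradicts (5), because $16e<49$.

Thus $k>s$. Since $z_j\le1$ for $j>s$, inequality (5) at index $s$, which is trivial for $s=0$, gives
$$
G_k^k\le z_1\cdots z_s\le\eta^{-2s}\binom{2n}{s}\le\eta^{-2\min(k,n)}(2en/k)^k.
$$
With $t=k/n\le2$, it follows that
$$
\|\mathbf x\|_\infty\le G_1\le k^\alpha G_k\le2e\,n^\alpha\cdot t^{\alpha-1}\eta^{-2\min(1,1/t)}.
$$
For $t\le1$, the expression after the dot is at most $\eta^{-2}$. For $1\le t\le2$, it is at most $3.5\,\eta^{-\log_2t-2/t}\le3.5\,\eta^{-2}$, because $\log_2t+2/t$ is convex on $[1,2]$ and equals $2$ at both ends. Finally, $7e<20$ and $n^\alpha\le n^3\eta^{-\log_2n}$. ∎

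**Proposition 5.3.** *If $\mathbf A$ is $\eta$-banded and $\mathbf B$ is $\eta$-upper banded, then*
$$
\kappa(\mathbf A,\mathbf B)\le20R^4\,\eta^{-1-\log_2(R-1)}. \tag{6}
$$
*If in addition $b_L(\mathbf b_1)<\dots<b_L(\mathbf b_R)$, then $\kappa(\mathbf A,\mathbf B)\le1+\sqrt R\,\eta^{-2}$.*

**Proof.** Normalize all columns, which does not change $\kappa$, and put $n=R-1$. Ordering a nonempty set of columns by $b_L$ shows that $\operatorname{vol}(\mathbf B_S)\ge\eta^{|S|-1}$. So $\mathbf B^{(r)}$ remains $\eta$-independent when one of its columns is multiplied by $\eta$.

Given $\mathbf x$, do this to the column that carries its largest entry, and divide that entry by $\eta$. The matrix $\mathbf X=\mathbf L^{(r)}\operatorname{diag}(\mathbf x)\mathbf B^{(r)T}$ is unchanged. For the original $\mathbf x$, lemma 5.2 therefore yields
$$
\|\mathbf x\|_\infty\le20n^3\eta^{-1-\log_2n}\|\mathbf X\|.
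$$
Since $\|\mathbf X\|\le\|\mathbf X\|_F=\|(\mathbf L^{(r)}\odot\mathbf B^{(r)})\mathbf x\|$, lemma 5.1 gives (6).

Under the additional assumption, row $(b_U(\mathbf a_j),b_L(\mathbf b_j))$ of $\mathbf K$ has a single nonzero entry. It lies in column $j$ and has modulus at least $\eta^2$. For $j\ne r$, all vectors of $\mathsf E_r$ vanish in this row. In the notation of the proof of lemma 5.1, we get $\sum_{j\ne r}|x_j|^2\le d^2\eta^{-4}$, and hence $1\le\sqrt R\,\eta^{-2}d+d$. ∎

The second bound covers the first banded experiment of [13], in which CPBAND2 outperformed CPBAND1.

### 5.2. Keeping the Kronecker Structure

**Proposition 5.4.** *Let $\mathbf A$ be $\eta$-banded, with columns of norm at most $1$ and $\sigma_{\min}(\mathbf A)\ge s>0$. Suppose that $\sin\angle(\mathbf b_i,\mathbf b_j)\ge\varphi>0$ for $i\ne j$. Then $\kappa_\otimes(\mathbf A,\mathbf B)\le3\sqrt R/(\eta s\varphi)$.*

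**Proof.** Normalize all columns, which does not decrease $\sigma_{\min}(\mathbf A)$. Let $\mathbf v=\mathbf a\otimes\mathbf b\in\mathsf E_r$ be a unit vector. Write $\mathbf v=\sum_jx_j\mathbf k_j+\mathbf w$ with $\|\mathbf w\|=d=\operatorname{dist}(\mathbf v,\operatorname{Col}(\mathbf K))$. Projecting the second mode onto $\mathbf b^\perp$ annihilates $\mathbf v$, so
$$
s^2\sum_j|x_j|^2\sin^2\angle(\mathbf b_j,\mathbf b)\le d^2.
$$
Let $i$ minimize $\sin\angle(\mathbf b_i,\mathbf b)$. By the triangle inequality, all the other sines are at least $\varphi/2$. Consequently,
$$
\sin\angle(\mathbf v,\mathbf k_i)\le\|\mathbf v-x_i\mathbf k_i\|\le d',\qquad d'=3\sqrt R\,d/(s\varphi).
$$
If $i=r$, we are done. Otherwise one edge entry of $\mathbf a_i$ lies outside the band of $\mathbf a_r$, so $\sin\angle(\mathbf v,\mathbf k_i)\ge\eta$. Then $\sin\angle(\mathbf v,\mathbf k_r)\le1\le d'/\eta$. ∎

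### 5.3. An Extremal Example

Let $\mathbf L$ be upper triangular of order $R-1$, with diagonal entries $\eta$ and columns of norm at most $\sqrt3/2$. Put
$$
\mathbf A=\begin{bmatrix}\tfrac12\mathbf I_R\\[2pt] \operatorname{diag}(\tfrac12,\mathbf L)\end{bmatrix}. \tag{7}
$$
This matrix is $\eta$-banded with bands $[r,R+r]$. Its columns have norm at most $1$, and $\sigma_{\min}(\mathbf A)\ge1/2$.

**Lemma 5.5.** *Let $\mathbf A$ be given by (7). Let $\mathbf B=[\mathbf b,\mathbf M]$ have no zero column, and let the first and last entries of $\mathbf b$ be nonzero. For every $\mathbf x$ with $x_1=1$,*
$$
\kappa(\mathbf A,\mathbf B)\ge\frac{\|\mathbf m_1\|}{2\|(\mathbf L\odot\mathbf M)\mathbf x\|}.
$$

**Proof.** The vector $\mathbf v=\frac12\sum_jx_j\mathbf e_{j+1}\otimes\mathbf m_j$ lies in $\mathsf E_1$, is orthogonal to $\mathbf k_1$, and has norm at least $\|\mathbf m_1\|/2$. Its distance from $\sum_jx_j\mathbf k_{j+1}$ is $\|(\mathbf L\odot\mathbf M)\mathbf x\|$. ∎

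**Proposition 5.6.** *For all $R\ge2$ and $0<\eta\le1/2$, there are an $\eta$-banded $\mathbf A\in\mathbb R^{2R\times R}$ and an $\eta$-upper banded $\mathbf B\in\mathbb R^{R\times R}$ such that*
$$
\kappa(\mathbf A,\mathbf B)\ge\tfrac12R^{-5/2}\,\eta^{-1-\lfloor\log_2(R-1)\rfloor},
\qquad
\kappa_\otimes(\mathbf A,\mathbf B)\le6\sqrt R\,\eta^{-2}.
$$

**Proof.** Start with $\mathbf L_0=\mathbf M_0=[\eta]$ and $\mathbf x_0=[1]$. Given a real singular value decomposition $\mathbf U\Sigma\mathbf V^T$ of $\mathbf X_t=\mathbf L_t\operatorname{diag}(\mathbf x_t)\mathbf M_t^T$, with $\Sigma=\operatorname{diag}(\boldsymbol\sigma)$, put
$$
\mathbf L_{t+1}=\begin{bmatrix}\mathbf L_t&\frac12\mathbf U\\ \mathbf 0&\eta\mathbf I\end{bmatrix},\quad
\mathbf M_{t+1}=\begin{bmatrix}\mathbf M_t&\frac12\mathbf V\\ \mathbf 0&\eta\mathbf I\end{bmatrix},\quad
\mathbf x_{t+1}=\begin{bmatrix}\mathbf x_t\\-4\boldsymbol\sigma\end{bmatrix}.
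$$
Both matrices are upper triangular of order $2^{t+1}$, with diagonal $\eta$ and columns of norm at most $1/\sqrt2$. The new terms cancel $\mathbf X_t$ and leave
$$
\mathbf X_{t+1}=-\begin{bmatrix}\mathbf 0&2\eta\mathbf U\Sigma\\2\eta\Sigma\mathbf V^T&4\eta^2\Sigma\end{bmatrix}.
$$
Thus $\|\mathbf X_{t+1}\|\le(2\eta+4\eta^2)\|\mathbf X_t\|\le4\eta\|\mathbf X_t\|$. For $h=\lfloor\log_2(R-1)\rfloor$ we get
$$
\|\mathbf X_h\|_F\le2^{h/2}(4\eta)^h\eta^2\le R^{5/2}\eta^{h+2}.
$$

Extend $\mathbf L_h$ and $\mathbf M_h$ to order $R-1$ by a diagonal block $\eta\mathbf I$, and extend $\mathbf x_h$ by zeros. Call the results $\mathbf L$, $\mathbf M$ and $\mathbf x$. Append a zero row to $\mathbf M$, put $\mathbf B=[\mathbf e_1+\mathbf e_R,\mathbf M]$, and define $\mathbf A$ by (7).

The positions $b_L(\mathbf b_r)$ are $R,1,\dots,R-1$, and $\mathbf B$ is $\eta$-upper banded. Since $\|\mathbf m_1\|=\eta$, lemma 5.5 gives the first bound. Any two columns of an $\eta$-upper banded matrix have $\sin\angle\ge\eta$, so proposition 5.4 gives the second. ∎

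The exponent in (6) is therefore exact whenever $R-1$ is a power of two. For $\eta=1/R$, the example has
$$
\kappa=R^{\log_2R+O(1)},\qquad\kappa_\otimes\le6R^{5/2}.
$$
Only one column of $\mathbf B$ violates the ordering in the second part of proposition 5.3.

The loss is not caused by a poorly conditioned matrix representation, since $\sigma_{\min}(\mathbf A\odot\mathbf B)\ge1/2$ once the columns of $\mathbf B$ are normalized. Nor does the final rank-1 approximation in CPBAND2 repair it. By proposition 3.1(ii), the relaxed estimate can be made proportional to the vector $\mathbf v$ of lemma 5.5, which occupies only rows where $\mathbf a_1$ vanishes.

For comparison, the worst-case exponent for one factor is $R-1$. Each column of $\mathbf L^{(r)}$ is at distance at least $\eta^{R-1}$ from the span of the others, so lemma 5.1 gives $\kappa(\mathbf A)\le R\eta^{1-R}$. In the other direction, take $\mathbf L$ bidiagonal with superdiagonal $1/2$ and $x_j=(-2\eta)^{j-1}$. Lemma 5.5 then gives $\kappa(\mathbf A)\ge(2\eta)^{1-R}$.

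## 6. Limits of Exploiting Jointly a Banded and an Unstructured Matrix Factor

We now show that the exponential loss of section 4 can be avoided without a second banded factor. It suffices to apply the linear systems of CPBAND2 to $\mathbf A\odot\mathbf B$, with full bands for a randomly perturbed $\mathbf B$. As in subsection 2.1, this requires $\mathbf C$ to have full column rank.

Throughout this section $\mathbf B=\bar{\mathbf B}+\delta\mathbf G\in\mathbb C^{J\times R}$, where $J\ge2$ and $0<\delta\le1$. The entries of $\bar{\mathbf B}$ have modulus at most $1$, and those of $\mathbf G$ are independent standard Gaussians. Fix $\theta\in(0,1)$ and put $\beta=2\sqrt{RJ/\theta}$. By Markov's inequality, $\|\mathbf B\|_F\le\beta$ with probability at least $1-\theta/2$.

**Proposition 6.1.** *For every fixed $\eta$-banded $\mathbf A$, with probability at least $1-\theta$,*
$$
\kappa(\mathbf A,\mathbf B)\le R\,\Gamma^h,\qquad
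\Gamma=\frac{15R^3\sqrt J}{\theta\delta\eta^4},\quad
h=1+\Big\lfloor\frac{\log R}{\log(3J/4)}\Big\rfloor.
$$

**Proof.** Normalize the columns of $\mathbf A$. Fix $r$, and put $\mathbf L=\mathbf L^{(r)}$ and $\mathbf y_j=\mathbf l_j\otimes\mathbf b_j$. All column indices below differ from $r$. The $\mathbf y_j$ are almost surely linearly independent. Let $d_j$ be the distance from $\mathbf y_j$ to the span of the others. For $\mathbf b\in\mathbb C^J$, write
$$
\mathbf l_j\otimes\mathbf b=\sum_{i\ne j}c_{ij}(\mathbf b)\mathbf y_i+w_j(\mathbf b), \tag{8}
$$
with $w_j(\mathbf b)$ orthogonal to that span. Taking $\mathbf b=\mathbf b_j$ gives $\|w_j(\mathbf b_j)\|=d_j$ and $|c_{ij}(\mathbf b_j)|\,d_i\le d_j$.

The linear maps $c_{ij}$ and $w_j$ do not depend on $\mathbf b_j$, and there are at most $R^3$ of them over all $r$. Put $\mu=\delta\sqrt{\theta/(2R^3)}$. By (2), with probability at least $1-\theta$, we have $\|\mathbf B\|_F\le\beta$ and all the bounds
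$$
\|w_j\|\le d_j/\mu,\qquad\|c_{ij}\|\le d_j/(\mu d_i). \tag{9}
$$
Assume that this event occurs, and let $S(t)=\{j:d_j\le t\}$. We claim that
$$
|S(\Gamma t)|>\tfrac34J\,|S(t)|\qquad\text{if } S(t)\ne\emptyset\text{ and }\Gamma t\le\beta. \tag{10}
$$

The matrix $\mathbf Z=\mathbf L_{S(t)}\otimes\mathbf I_J$ has $N=J|S(t)|$ columns, each of norm at most $1$, and $\operatorname{vol}(\mathbf Z)\ge\eta^N$. By (8) and (9), the distance of each column from $\operatorname{span}\{\mathbf y_i:i\in S(\Gamma t)\}$ is at most
$$
\frac t\mu+\frac{(R-1)\beta}{\mu\Gamma}\le\omega,\qquad\text{where }\ \omega=\frac{R\beta}{\mu\Gamma}<\frac{\eta^4}4.
$$
Suppose that $m=|S(\Gamma t)|\le3N/4$. The squared singular values of $\mathbf Z$ sum to at most $N$, and the smallest $N-m$ of them sum to at most $N\omega^2$. The inequality of arithmetic and geometric means gives
$$
\eta^{2N}\le\Big(\frac Nm\Big)^m\Big(\frac{N\omega^2}{N-m}\Big)^{N-m}\le2^N\omega^{N/2}<\eta^{2N}.
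$$
This contradiction proves (10).

If $\Gamma^h\min_jd_j\le\beta$, then $h$ applications of (10) produce more than $(3J/4)^h>R$ indices, which is impossible. So every $d_j$ exceeds $\beta\Gamma^{-h}$. Since $|x_j|d_j\le\|\sum_ix_i\mathbf y_i\|$, lemma 5.1 applies with $C=\Gamma^h/\beta$. ∎

The next proposition shows that the order of this exponent is optimal. It also shows that the separation in subsection 5.3 does not require a specially chosen second factor.

**Proposition 6.2.** *For all $R,J\ge2$ and $0<\eta\le1/2$, there is an $\eta$-banded $\mathbf A\in\mathbb R^{2R\times R}$ with the following property. For all $\bar{\mathbf B}$, $\delta$ and $\theta$ as above, with probability at least $1-\theta$,*
$$
\kappa(\mathbf A,\mathbf B)\ge\frac1{2\eta}\Big(\frac{\theta\delta}{6R^{3/2}J\eta}\Big)^{h},\qquad
\kappa_\otimes(\mathbf A,\mathbf B)\le\frac{17R^2\sqrt J}{\theta\delta\eta},
$$
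*where $h=\lfloor\log(R/2)/\log J\rfloor$.*

**Proof.** The complete $J$-ary tree of depth $h$ has at most $2J^h-1\le R-1$ nodes. Number them from $1$ so that parents precede children. Put $\mathbf l_j=\eta\mathbf e_j+\frac12\mathbf e_i$ if $j$ is a child of $i$, and $\mathbf l_j=\eta\mathbf e_j$ for all other $j\le R-1$. Define $\mathbf A$ by (7), and write $\mathbf B=[\mathbf b,\mathbf M]$.

Put $\mu=\delta\sqrt{\theta/(2R^2)}$. Applying (2) to at most $R^2$ orthogonal projectors shows that the following hold together with probability at least $1-\theta$:

- $\|\mathbf B\|_F\le\beta$;
- for each non-root node $j$, the vector $\mathbf m_j$ is at distance at least $\mu$ from the span of the columns of its $J-1$ siblings;
- for $i<j$, the vector $\mathbf b_j$ is at distance at least $\mu$ from the line through $\mathbf b_i$.

The first and third properties give $\varphi\ge\mu/\beta$ in proposition 5.4. This proves the bound on $\kappa_\otimes$.

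Let $C(i)$ be the set of children of an internal node $i$. The second property gives $\|\mathbf M_{C(i)}^{-1}\|\le\sqrt J/\mu$. Put $x_1=1$, put $x_j=0$ outside the tree, and define recursively
$$
\mathbf x_{C(i)}=-2\eta\,x_i\,\mathbf M_{C(i)}^{-1}\mathbf m_i.
$$
Block row $i$ of $(\mathbf L\odot\mathbf M)\mathbf x$ then vanishes unless $i$ is a leaf, where it equals $\eta x_i\mathbf m_i$. Moreover,
$$
\sum_{j\in C(i)}\|x_j\mathbf m_j\|^2\le\lambda^2\|x_i\mathbf m_i\|^2,\qquad
\lambda=\frac{2\eta\beta\sqrt J}{\mu}\le\frac{6R^{3/2}J\eta}{\theta\delta}.
$$
Summing level by level gives $\|(\mathbf L\odot\mathbf M)\mathbf x\|\le\eta\lambda^h\|\mathbf m_1\|$. Lemma 5.5 completes the proof. ∎

For instance, let $J=2$ and $\eta=R^{-2}$, with $\delta$ and $\theta$ fixed. The example then has $\kappa=R^{\Theta(\log R)}$ and $\kappa_\otimes=O(R^4)$.

## 7. Conclusion

We first showed that the uniqueness result for one banded factor has no polynomially robust version. For bands $[r,r+q]$ with $q\ge2$, this remains true after a random perturbation of the factor.

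We then considered a factor banded on both sides paired with a factor banded on one side. This lowers the worst-case exponent of $1/\eta$ from $R-1$ to $1+\log_2(R-1)$, which is exact when $R-1$ is a power of two. The extremal example stays polynomially conditioned when the Kronecker structure is kept. A randomly perturbed unstructured factor with $J\ge2$ rows gives an exponent of order $1+\log R/\log J$.

Our bound on $\kappa_\otimes$ concerns the accuracy of the constrained estimate and does not address its computational cost. The best dependence on $\delta$ in proposition 4.2, and the corresponding exponents for Toeplitz and Hankel factors, remain open.
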